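# Which Noise Costs √K? Minimax Regret of Sparse Nonlinear Dynamical Systems for Every Density of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maran, Tedeschi, Gusmeroli and Restelli bound the regret of online RL by $\widetilde O(\sqrt{d_0dK})$ when the dynamics are $d_0$-sparse in a dictionary of size $d$ and the noise density $\mu$ has bounded variation. We ask which of these densities actually force that rate. We prove three results. (i) For every such $\mu$, the minimax regret is $d\,\Gamma_\mu(K/d)$, up to logarithms and factors independent of $d$ and $K$, where $\Gamma_\mu$ is an explicit Hellinger modulus. It grows like $\sqrt K$ exactly when $\mu$ has finite Fisher information in some direction. It is bounded exactly when $\mu$ jumps in every direction. (ii) For noise of order $\alpha\in[1,2]$, we obtain regret $\widetilde O(\sqrt{d_0}\,d^{1/\alpha}K^{1-1/\alpha})$ with no excitation assumption. A lower bound matches it when $d_0$ or $d/d_0$ is bounded, and is within $d^{1/4}$ otherwise. (iii) The second bound extends to misspecified models, and for uniform noise it holds without knowledge of $d_0$.

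## 1 Introduction

A model-based agent learns how a system moves and plans with what it has learned. In continuous spaces this requires a structured model. Following SINDy [Brunton et al., 2016], one may suppose that

$$s_{h+1}=W_h^\star\phi_h(s_h,a_h)+\eta_h, \tag{1}$$

where $\phi_h$ is a large dictionary and each row of $W_h^\star$ uses few of its entries.

Most guarantees for (1) assume Gaussian noise [Kakade et al., 2020]. Maran et al. allow any subgaussian density of bounded variation (BV) and obtain regret $\widetilde O(H^2\chi p\sqrt{d_0dK})$, where $\chi$ is the variation and $p$ the state dimension. A BV density may have jumps or a Cantor part, but their bound assigns every density the Gaussian rate. This raises a question: *what is the optimal regret for a given BV density?*

The answer depends on the singularities of the density. They lower the exponent of $K$ and raise the exponent of $d$. The table gives the minimax regret for fixed $H$ and $d_0$, up to logarithms.

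| Noise | Minimax regret |
|---|---|
| Gaussian, Laplace | $d^{1/2}K^{1/2}$ |
| Gamma with shape $\alpha\in(1,2)$ | $d^{1/\alpha}K^{1-1/\alpha}$ |
| Cantor staircase (section 3) | $d^{\log_6 3}K^{\log_6 2}$ |
| Uniform, or a mixture of uniform and Gaussian | $d$ |

The last example has full support, so polylogarithmic regret does not require bounded noise.

**Paper structure** Section 2 fixes the model. Section 3 gives the algorithm, the upper and lower bounds, and the extension to misspecification. Section 4 treats unknown sparsity. Related works, notation and proofs are in appendices A, B and C.

## 2 Setting

States lie in $\mathbb R^p$ and evolve as $s_{h+1}=f_h(s_h,a_h)+\eta_h$. There are $K$ episodes of $H\ge2$ steps, with known rewards $r_h(s,a)\in[0,1]$. Initial states may be chosen adaptively by an adversary. As usual, maxima over actions are assumed to be attained measurably. We write $|\cdot|$ for the Euclidean norm.

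**Regret** Let $V_h^\pi$ and $V_h^*$ be the value of $\pi$ and the optimal value. The regret is $R_K=\sum_k\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$.

**Environment transition and sparsity** The known features $\phi_h(s,a)\in\mathbb R^d$ satisfy $|\phi_h|\le1$. Fix $B\ge1$. Let $\mathcal M_h(n)$ consist of the $p\times d$ matrices with at most $n$ nonzero entries per row, $\|W\|_F\le B$ and $\sup|W\phi_h|\le1$.

**Assumption 1.** *For every $h$, $f_h=W_h^\star\phi_h$ with $W_h^\star\in\mathcal M_h(d_0)$.*

**Assumption 2.** *The noises are independent and have a known density $\mu$, whose distributional gradient has total variation $\chi<\infty$.*

The planner of Maran et al. also uses $\mu$. Assumption 2 gives $\|\mu(\cdot-v)-\mu\|_{L^1}\le\chi|v|$.

The *minimax regret* $R_K^*$ is $\inf_{\rm algorithm}\sup_{W^\star}\mathbb E R_K$, maximized over action sets, features, rewards and initial states. The density $\mu$ is held fixed.

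**Noise modulus** Define

$$\rho(v)=\big\|\sqrt{\mu(\cdot-v)}-\sqrt\mu\big\|_{L^2},\qquad \Gamma(N)=\Gamma_\mu(N)=\sup_{|v|\le2}\frac{|v|}{\rho(v)^2+1/N}.$$

A shift $v$ takes about $\rho(v)^{-2}$ observations to detect, so $\Gamma(N)$ measures the largest cumulative error that can go unnoticed in $N$ observations. The function $\rho$ is even, subadditive, continuous and positive away from $0$, and $\rho(v)^2\le\min\{2,\chi|v|\}$.

We say that $\mu$ has *order* $\alpha\in[1,2]$ if $\rho(v)^2\asymp|v|^\alpha$ near $0$, or equivalently on $|v|\le3$.

Throughout, $K\ge d\ge8$, $\delta\in(0,1)$ and $L=\log(HKB(1+\chi)/\delta)$. Constants $C,c$ are absolute, while $C_\mu,c_\mu$ depend only on $\mu$.

## 3 Algorithm: Theoretical Foundation

We keep the optimistic planner of Maran et al. and replace the regression step. A likelihood argument controls $\sum_i\rho(z_i)^2$, where the $z_i$ are the fitted errors. When $\mu$ jumps this is an $\ell_1$ bound, which allows the whole error to sit on a few observations. To exclude this, we also compare models after Gaussian perturbation at each dyadic scale. Large errors survive coarse perturbations, and coarse comparisons have little statistical complexity.

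**Regression algorithm** Put $\xi_0=1/(K(1+\chi))$. Covering each support pattern separately gives a Frobenius $\xi_0$-net $\mathcal W_h(n)\subset\mathcal M_h(n)$ with

$$\log|\mathcal W_h(n)|\le pn\log(3Bd/\xi_0)\le CpnL.$$

Let $W_h^\circ\in\mathcal W_h(d_0)$ be nearest to $W_h^\star$. Then $|f_h-W_h^\circ\phi_h|\le\xi$, where $\xi=\xi_0$ except in section 3.1.

Fix a stage $h$ and drop its index. Write $x_i=\phi_h(s_h^i,a_h^i)$ and $y_i=s_{h+1}^i$. Starting from $A_0=\lambda I$ with $\lambda=1/(4B^2)$, set

$$w_i=\min\{1,\|x_i\|_{A_{i-1}^{-1}}\},\quad \ell_i=\max\{w_i,d/K\},\quad A_i=A_{i-1}+\frac{x_ix_i^\top}{\ell_i},\quad b_i=\|x_i\|_{A_i^{-1}}.$$

Matrices are measured by

$$\|\Delta\|_k^2=\operatorname{tr}(\Delta A_k\Delta^\top)=\lambda\|\Delta\|_F^2+\sum_{i\le k}\frac{|\Delta x_i|^2}{\ell_i}.$$

For a tolerance $t\ge0$, let $I_t(v)=\mathbf 1\{\rho(v)\ge20\sup_{|z|\le t}\rho(z)\}$. With $0/0=0$, define

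$$\psi_t(y;v,v')=\frac{I_t(v'-v)}{20}\cdot\frac{\sqrt{\mu(y-v')}-\sqrt{\mu(y-v)}}{\sqrt{\mu(y-v')}+\sqrt{\mu(y-v)}},\qquad D_t(v)=\frac{I_t(v)\rho(v)^2}{250}.$$

The scales are $\mathcal T=\{0\}\cup\{2^j:0\le j\le\log_2K\}$. The tolerances are $t_{i,\tau}=\xi+\tau\nu\ell_i$, where $\nu=\sqrt p+\sqrt{2\log K}$. For independent standard Gaussians $g,g'\in\mathbb R^p$, put $v_i=Wx_i+\tau b_ig$ and $v_i'=W'x_i+\tau b_ig'$. The score of $W'$ against $W$ is

$$T_{k,\tau}(W,W')=\sum_{i\le k}\mathbb E_{g,g'}\big[\psi_{t_{i,\tau}}(y_i;v_i,v_i')+D_{t_{i,\tau}}(v_i'-v_i)\big],$$

and its threshold is

$$J_{k,\tau}(W,W')=1+\log\frac{2H|\mathcal T|}{\delta}+\begin{cases}\log|\mathcal W(d_0)|,&\tau=0,\\ \|W-W'\|_k^2/(2\tau^2),&\tau>0.\end{cases}$$

Call $W\in\mathcal W(d_0)$ *undefeated* if $T_{k,\tau}(W,W')\le J_{k,\tau}(W,W')$ for all $W'\in\mathcal W(d_0)$ and $\tau\in\mathcal T$. The estimate $\widehat W_k$ is any undefeated matrix, or an arbitrary net point if there is none.

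**Confidence ball** The estimate has the following guarantee under any adaptive design.

**Theorem 3.** *With probability at least $1-\delta/2$, $\|\widehat W_k-W^\circ\|_k\le\beta$ at all stages and all $k\le K$, for either of these radii:*

*(a) $\beta=1+CLpd_0\Gamma(N)$ with $N=K/(pd_0d)$, provided $\Gamma(N)\le N/2$;*

*(b) $\beta=C_\mu\big(L^2\sqrt{d_0}\,(K/d)^{1-1/\alpha}+\xi K/\sqrt d\big)$, provided $\mu$ has order $\alpha$.*

**Planning** Write $PV(v)=\int V(v+\eta)\mu(\eta)\,d\eta$.

> **Algorithm 1.** In episode $k=1,\dots,K$:
> 1. At each stage $h<H$, form $\mathcal C_h^k=\{W\in\mathcal W_h(d_0):\|W-\widehat W_{k-1}\|_{k-1}\le\beta\}$.
> 2. Set $Q_H^k=r_H$. Going backward, set $V_{h+1}^k=\max_aQ_{h+1}^k$ and $Q_h^k=r_h+\max_{W\in\mathcal C_h^k}PV_{h+1}^k(W\phi_h)$.
> 3. Act greedily with respect to $Q^k$ and record the transitions.

**Regret bound** The first result covers the whole BV class.

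**Theorem 4.** *Under assumptions 1 and 2, algorithm 1 with radius (a) satisfies, with probability at least $1-\delta$,*

$$\boxed{R_K\le CL^2H^2(1+\chi)\,pd_0d\,\Big[1+\Gamma\Big(\frac K{pd_0d}\Big)\Big].}$$

*Conversely, $\boxed{R_K^*\ge c_\mu\,d\,\Gamma(K/d)}$.*

Since $\Gamma$ is nondecreasing and $\Gamma(1)\ge2/3$, the two bounds agree in $d$ and $K$ up to logarithms. For $\sigma$-subgaussian noise, proposition 6 below and the trivial bound $R_K\le HK$ give $\widetilde O(H^2(1+\chi)(1+\sigma)\sqrt{pd_0dK})$. This recovers the rate of Maran et al.

For noise of order $\alpha$, theorem 4 scales as $d_0^{1/\alpha}$. The positive scales in $\mathcal T$ reduce this to $\sqrt{d_0}$.

**Theorem 5.** *Suppose also that $\mu$ has order $\alpha$. Algorithm 1 with radius (b) satisfies, with probability at least $1-\delta$,*

$$\boxed{R_K\le C_\mu L^3H^2\sqrt{d_0}\;d^{1/\alpha}K^{1-1/\alpha}.}$$

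*Conversely, for $K\ge d^2$ and $1\le d_0\le d$,*

$$R_K^*\ge\frac{c_\mu}{\log K}\Big(d_0^{1-1/\alpha}d^{1/\alpha}+d_0^{1/\alpha}d^{1/2}\Big)K^{1-1/\alpha}.$$

The two terms of the lower bound cross at $d=d_0^2$. Apart from $H$ and logarithms, the bounds differ by $\min\{d_0,d/d_0\}^{1/\alpha-1/2}\le d^{1/4}$. They therefore match when $\alpha=2$, when $d_0$ is bounded, and when $d_0\asymp d$. We do not close the gap at intermediate sparsity.

**Computing $\Gamma$ for common noise classes** A BV function has a jump set $J_\mu$ with a unit normal $\mathbf n$. Say that $\mu$ *jumps in direction $u$* if $\int_{J_\mu}|\langle\mathbf n,u\rangle|\,d\mathcal H^{p-1}>0$. For $p=1$ this just means that $\mu$ has a jump.

**Proposition 6.** *Under assumption 2:*

1. *$\Gamma(N)\le C_\mu\sqrt N$. If $\operatorname{Cov}(\eta)\preceq\sigma^2I$, then $\Gamma(N)\le8+2\sigma\sqrt N$.*
2. *If $\partial_u\sqrt\mu\in L^2$ for some unit vector $u$, then $\Gamma(N)\asymp\sqrt N$ as $N\to\infty$. Otherwise $\Gamma(N)=o(\sqrt N)$.*
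3. *The following are equivalent: $\Gamma$ is bounded, $\mu$ has order 1, and $\mu$ jumps in every direction.*

Uniform noise on a box or ball has order 1, and so does its mixture with a Gaussian. The Gamma density of shape $\alpha\in(1,2)$ has order $\alpha$.

For a Cantor example, let $\sqrt\mu$ be proportional to the function that equals the Cantor staircase on $[0,1]$, equals $2-y$ on $[1,2]$, and vanishes elsewhere. The Cantor measure $\mathfrak c$ gives mass $\asymp t^{\log_32}$ to intervals of radius $t$ centered on its support. Hence

$$\int\mathfrak c([y-t,y])^2dy=\iint(t-|z-z'|)_+\,d\mathfrak c\,d\mathfrak c\asymp t^{1+\log_32}.$$

The Lipschitz part is negligible, so the order is $\log_36$.

### 3.1 Extension: misspecified models

The tests tolerate errors in location, so the model need not be exact.

**Assumption 7.** *For every $h$, some $W_h^\star\in\mathcal M_h(d_0)$ satisfies $\sup|f_h-W_h^\star\phi_h|\le\xi_\infty$.*

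**Theorem 8.** *Under assumptions 2 and 7, let $\mu$ have order $\alpha$. Run algorithm 1 with $\xi=\xi_0+\xi_\infty$ and radius (b). With probability at least $1-\delta$,*

$$\boxed{R_K\le C_\mu H^2\big(L^3\sqrt{d_0}\,d^{1/\alpha}K^{1-1/\alpha}+L\sqrt d\,\xi_\infty K\big).}$$

## 4 Algorithm: Variant for Unknown Sparsity

Suppose that $\mu$ vanishes outside a convex body $\mathcal K$ and is bounded below on it, as for uniform or truncated Gaussian noise. Then it suffices to take the sparsest model that fits.

> **Algorithm 2.** At each stage, let $\widehat n\ge1$ be the least $n$ such that some $\widehat W_k\in\mathcal W(n)$ has $\operatorname{dist}(y_i-\widehat W_kx_i,\mathcal K)\le\xi_0$ for all $i\le k$. Plan as in algorithm 1, using the matrices of $\bigcup_{n\le d}\mathcal W(n)$ within distance $C_\mu L^2\sqrt{\widehat n}$ of $\widehat W_k$.

**Theorem 9.** *For such noise, under assumptions 1 and 2, algorithm 2 satisfies $\boxed{R_K\le C_\mu L^3H^2\sqrt{d_0}\,d}$ with probability at least $1-\delta$. It does not use $d_0$.*

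## 5 Conclusions

Within the BV class, the modulus $\Gamma_\mu$ determines how minimax regret depends on the number of episodes and on the dictionary size. Every exponent of $K$ in $[0,1/2]$ occurs. The optimal dependence on $d_0$ at intermediate sparsity remains open for $\alpha<2$. The guarantees are statistical: like the algorithm analyzed by Maran et al., ours are not computationally efficient.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.

Y. Baraud, L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 2018.

L. Birgé, P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.

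S. Brunton, J. Proctor, J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 2016.

M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.

I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.

B. Kveton, C. Szepesvári, M. Ghavamzadeh, C. Boutilier. Perturbed-history exploration in stochastic linear bandits. UAI, 2019.

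T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.

Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman. Learning the uncertainty sets of linear control systems via set membership. ICML, 2024.

D. Maran, G. Tedeschi, E. Gusmeroli, M. Restelli. Reinforcement learning vs optimal control: sparse nonlinear dynamical systems between theory and practice.

A. Poliakovsky. Jump detection in Besov spaces via a new BBM formula. *Commun. Contemp. Math.*, 2018.

Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

H. Xu, Y. Li. Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022, 2026.

Y. Yi, M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 2024.

X. Zeng, J. Yu, N. Ozay. System identification under bounded noise: optimal rates beyond least squares. arXiv:2503.16817, 2025.

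## A Related Works

**RL theory with additive noise** The closest work is Maran et al., which builds on Kakade et al. [2020] and Abbasi-Yadkori et al. [2012]. All three give square-root rates. Wang et al. [2024] analyze optimistic maximum likelihood through Hellinger distances. Their bound improves on $\sqrt K$ when returns have small variance, which we do not assume.

**Irregular noise** Fast estimation from singular densities and the role of Hellinger moduli are classical [Ibragimov and Has'minskii, 1981; Donoho and Liu, 1991]. Recent work covers regression [Yi and Neykov, 2024; Compton and Schramm, 2026] and identification under bounded noise [Li et al., 2024; Zeng et al., 2025]. Xu and Li [2026] obtain logarithmic regret in linear contextual bandits from a known tight noise bound and an excitation condition. Theorems 4 and 5 concern multi-step sparse systems and need neither excitation nor bounded support.

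**Techniques** The bounded test statistic and the argument of lemma 2 come from $\rho$-estimation [Baraud and Birgé, 2018]. The weights are an online form of $\ell_1$ Lewis weights [Cohen and Peng, 2015], close to those of He et al. [2022]. Lemma 3 combines Gaussian PAC-Bayes smoothing [Audibert and Catoni, 2011] with a perturbed history [Kveton et al., 2019]. The block instance in C.2 is a signed version of the one in Lattimore and Szepesvári [2020, section 24.3], with a different analysis. The detection of jumps by difference quotients appears in Poliakovsky [2018].

## B Notation

| Symbol | Meaning |
|---|---|
| $p,\ d,\ d_0$ | State dimension, dictionary size, row sparsity |
| $\rho,\ \Gamma,\ \alpha$ | Hellinger distance of a shift, noise modulus, order |
| $W^\circ,\ \xi$ | Net approximation of the dynamics and its error bound |
| $w_i,\ \ell_i,\ b_i$ | Clipped width, inverse weight, width after the update |
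| $\tau,\ t_{i,\tau}$ | Perturbation scale and tolerance |
| $\mathcal F_i$ | History just before $y_i$ is drawn |
| $\bar y_i$ | True location $f_h(s_h^i,a_h^i)$ |

## C Proofs

We use throughout the Gaussian bound $\mathbb P(|g|>\nu)\le1/K$.

**Lemma 1.** *We have $b_i\le\ell_i$ and $\sum_{i\le K}w_i\le CdL$. In particular, $|\Delta x_i|\le\ell_i\|\Delta\|_k$ for $i\le k$.*

*Proof.* Since $A_i\succeq A_{i-1}$ and $A_i\succeq x_ix_i^\top$, we have $b_i\le w_i\le\ell_i$. Indices with $w_i<d/K$ contribute at most $d$ to the sum. For the others, $\det A_i/\det A_{i-1}\ge1+w_i\ge e^{w_i/2}$. Finally, $\log(\det A_K/\det A_0)\le d\log(1+4B^2K^2)$. □

**Lemma 2.** *If $y$ has density $\mu(\cdot-\bar y)$ and $|\bar y-v|\le t$, then $\log\mathbb E e^{\psi_t(y;v,v')}\le-D_t(v'-v)$.*

*Proof.* We may assume $I_t(v'-v)=1$. Let $a,b,f$ be the square roots of the densities at $v,v',\bar y$. Put $\psi=(b-a)/(b+a)$ and $D=\|b-a\|_2$, so that $\|f-a\|_2\le D/20$.

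Since $a=(a+b)(1-\psi)/2$ and $\int(b^2-a^2)=0$,

$$\int\psi a^2=-\tfrac14\int(b-a)^2(2-\psi)\le-D^2/4.$$

Also $\|\psi a\|_2\le D$. Expanding $f=a+(f-a)$ gives

$$\mathbb E\psi\le\big(-\tfrac14+\tfrac1{10}+\tfrac1{400}\big)D^2,\qquad \mathbb E\psi^2\le(21D/20)^2.$$

As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E e^{\psi/20}\le1-D^2/250$. □

**Lemma 3.** *Let $\varphi_i(y,v)\in[-1,1]$ be $\mathcal F_i$-measurable functions, and let $c_i(v)=\log\mathbb E[e^{\varphi_i(y_i,v)}\mid\mathcal F_i]$. Put*

$$X_k(W)=\sum_{i\le k}\mathbb E_{g'}\big[\varphi_i(y_i,Wx_i+\tau b_ig')-c_i(Wx_i+\tau b_ig')\big].$$

*Each of the following holds with probability at least $1-\delta'$.*

*(i) For $\tau=0$ and a fixed $W$: $X_k(W)\le\log(1/\delta')$ for all $k$.*

*(ii) For a fixed $\tau>0$: $X_k(W)\le\|W-W^\circ\|_k^2/(2\tau^2)+\log(1/\delta')$ for all $k$ and all $W$.*

*Proof.* Part (i) is Ville's inequality for the martingale $e^{X_k(W)}$.

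For (ii), let $\Pi$ be the standard Gaussian law of $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_K)$, where $\zeta_0\in\mathbb R^{p\times d}$ and $\zeta_j\in\mathbb R^p$. Define

$$G_i=\Big(\sqrt\lambda\,\zeta_0+\sum_{j\le i}\ell_j^{-1/2}\zeta_jx_j^\top\Big)A_i^{-1},\qquad v_i(\zeta)=(W^\circ+\tau G_i)x_i.$$

For fixed $\zeta$, the point $v_i(\zeta)$ is $\mathcal F_i$-measurable. Hence

$$M_k(\zeta)=\exp\sum_{i\le k}\big[\varphi_i(y_i,v_i(\zeta))-c_i(v_i(\zeta))\big]$$

is a martingale of mean one, and so is $\int M_k\,d\Pi$. By Ville's inequality, $\sup_k\int M_k\,d\Pi\le1/\delta'$ with probability at least $1-\delta'$.

Fix data in this event, and fix $k$ and $\Delta=W-W^\circ$. Under $\Pi$, $G_ix_i\sim N(0,b_i^2I)$. Let $\Pi'$ be obtained by shifting $\zeta_0$ by $\sqrt\lambda\Delta/\tau$ and each $\zeta_j$, $1\le j\le k$, by $\Delta x_j/(\tau\sqrt{\ell_j})$.

This adds exactly $\Delta/\tau$ to every $G_i$ with $i\le k$. Therefore $\int\log M_k\,d\Pi'=X_k(W)$, while $\mathrm{KL}(\Pi'\|\Pi)=\|\Delta\|_k^2/(2\tau^2)$. The Donsker–Varadhan inequality

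$$\int\log M_k\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+\log\int M_k\,d\Pi$$

gives the claim. □

**Lemma 4.** *Let $\alpha\in[1,2]$ and $n\ge1$. Let $\Delta$ be a difference of two net points, $z_i=\Delta x_i$ and $Z=\|\Delta\|_k$. Suppose that, for some $\kappa\ge1$ depending only on $\mu$ and all $\tau\in\mathcal T$,*

$$\sum_{i\le k:\ |z_i|\ge\kappa t_{i,\tau}}|z_i|^\alpha\le C_\mu\begin{cases}nL,&\tau=0,\\ Z^2/\tau^2+L,&\tau>0.\end{cases} \tag{2}$$

*Then $Z\le C_\mu\big(L^2\sqrt n\,\gamma+\xi K/\sqrt d\big)$, where $\gamma=(K/d)^{1-1/\alpha}$.*

*Proof.* We have $Z^2\le1+\sum_i|z_i|^2/\ell_i$. Put $q_i=|z_i|/\ell_i$. Lemma 1 and $|z_i|\le2$ give $q_i\le\min\{Z,K\}$. Since $\ell_i\ge d/K$,

$$|z_i|^2/\ell_i\le\gamma^\alpha q_i^{2-\alpha}|z_i|^\alpha.$$

Let $\tau_0\in[M\nu\gamma,2M\nu\gamma)$ be a power of two, with $M\ge1$ chosen below. We split the indices into three classes.

* Those with $|z_i|<2\kappa\xi$ contribute at most $4\kappa^2\xi^2K^2/d$.
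* Among the rest, those with $q_i<2\kappa\nu\tau_0$ contribute at most $C_\mu M\gamma^2\nu^2nL$, by (2) at $\tau=0$.
* Each remaining index has $2\kappa\nu\tau\le q_i<4\kappa\nu\tau$ for some $\tau\in\mathcal T$ with $\tau\ge\tau_0$ and $\nu\tau\le Z$. It also has $|z_i|\ge\max\{2\kappa\xi,2\kappa\nu\tau\ell_i\}\ge\kappa t_{i,\tau}$.

By (2), the indices of the third class at scale $\tau$ contribute at most

$$C_\mu\gamma^\alpha(\nu\tau)^{2-\alpha}(Z^2/\tau^2+L)\le C_\mu(\nu\gamma/\tau)^\alpha Z^2+C_\mu\gamma^\alpha LZ^{2-\alpha}.$$

For $M$ large, depending only on $\mu$, the first terms sum to at most $Z^2/2$. There are at most $CL$ scales, and $\nu^2\le C_\mu L$. Thus

$$Z^2\le C_\mu\big(\xi^2K^2/d+\gamma^2nL^2+\gamma^\alpha L^2Z^{2-\alpha}\big).$$

If the last term is the largest, then $Z\le C_\mu\gamma L^{2/\alpha}$. The other two cases are immediate. □

**Proof of theorem 3.** Apply lemma 3 with

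$$\varphi_i(y,v')=\mathbb E_g\psi_{t_{i,\tau}}(y;v_i,v'),\qquad v_i=W^\circ x_i+\tau b_ig.$$

When $|g|\le\nu$, we have $|v_i-\bar y_i|\le t_{i,\tau}$, so lemma 2 applies. For every $g$, $\psi_t+D_t\le1$. Convexity of the log-moment generating function therefore gives

$$c_i(v')\le-\mathbb E_gD_{t_{i,\tau}}(v'-v_i)+1/K.$$

Take a union bound over stages and scales, and also over the net when $\tau=0$. With probability at least $1-\delta/2$, $W^\circ$ is always undefeated. On this event $\widehat W_k$ is undefeated too.

Add the inequalities for $(W^\circ,\widehat W_k)$ and $(\widehat W_k,W^\circ)$. The $\psi$ terms cancel by antisymmetry. With $z_i=(\widehat W_k-W^\circ)x_i$, we obtain

$$\sum_{i\le k}\mathbb E_{g,g'}D_{t_{i,\tau}}\big(z_i+\tau b_i(g'-g)\big)\le J_{k,\tau}(\widehat W_k,W^\circ)\qquad(\tau\in\mathcal T). \tag{3}$$

*(b)* Since $\mu$ has order $\alpha$, there is $\kappa\ge4$ such that $I_t(v)=1$ whenever $\kappa t/2\le|v|\le3$. Suppose $|z_i|\ge\kappa t_{i,\tau}$. With probability at least $3/4$ we have $|g|,|g'|\le\nu$, and then the argument of $D$ in (3) has norm in $[|z_i|/2,3]$. So the $i$th term of (3) is at least $c_\mu|z_i|^\alpha$. This proves (2) with $n=d_0$, and lemma 4 applies. The argument uses only $|\bar y_i-W^\circ x_i|\le\xi$, so it also covers assumption 7.

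*(a)* Take $\tau=0$ in (3). Indices with $I_{\xi_0}(z_i)=0$ have $\rho(z_i)^2\le400\chi\xi_0\le400/K$. Hence $S:=\sum_i\rho(z_i)^2\le Cpd_0L$.

Put $G=\Gamma(N)$ and $t_0=2G/N\le1$. For $t_0\le|v|\le2$, the definition of $\Gamma$ gives $|v|\le2G\rho(v)^2$. For $0<|v|<t_0$, apply this to $mv$ with $m=\lceil t_0/|v|\rceil\le2t_0/|v|$. Subadditivity gives $t_0\le2Gm^2\rho(v)^2$, and so $|v|^2\le16G^2\rho(v)^2/N$.

Let $Z=\|\widehat W_k-W^\circ\|_k$. Use $|z_i|/\ell_i\le Z$ in the first case and $1/\ell_i\le K/d$ in the second. Then

$$Z^2\le1+2GSZ+16pd_0G^2S,$$

which implies (a). □

### C.1 Regret bound

**Lemma 5.** *Suppose that, with probability at least $1-\delta/2$, every $\mathcal C_h^k$ contains $W_h^\circ$ and has diameter at most $2\beta$ in $\|\cdot\|_{k-1}$. Then, with probability at least $1-\delta$,*

$$R_K\le CH^2(1+\chi\beta)dL+2H^2\chi\xi K.$$

*Proof.* For $0\le V\le H$, we have $|PV(v)-PV(v')|\le H\min\{1,\chi|v-v'|\}$. Since $W_h^\circ\in\mathcal C_h^k$, backward induction gives $V_1^k\ge V_1^*-H^2\chi\xi$. Moreover,

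$$Q_h^k-r_h-PV_{h+1}^k(f_h)\le H(1+2\chi\beta)\min\{1,\|\phi_h\|_{A_{k-1}^{-1}}\}+H\chi\xi.$$

Let $\mathbb E_k$ condition on the history up to $s_1^k$, and let $w_{h,k}$ be $w_k$ at stage $h$. Unrolling along $\pi^k$ gives

$$R_K\le H(1+2\chi\beta)\sum_{h<H}\sum_k\mathbb E_kw_{h,k}+2H^2\chi\xi K.$$

For $w\in[0,1]$, $\mathbb E e^{-w}\le e^{-\mathbb Ew/2}$. By Ville's inequality, with probability at least $1-\delta/2$ every stage satisfies

$$\sum_k\mathbb E_kw_{h,k}\le2\sum_kw_{h,k}+2\log(2H/\delta).$$

Lemma 1 completes the proof. □

**Upper bounds in theorems 4, 5 and 8.** Insert the radii of theorem 3 into lemma 5. If $\Gamma(N)>N/2$, the bound of theorem 4 exceeds $HK$ and holds trivially. □

**Proof of theorem 9.** The matrix $W^\circ$ fits the data almost surely, so $\widehat n\le d_0$.

Translating $\mathcal K$ by $v$ removes length $\min\{l,|v|\}$ from each chord of length $l$ parallel to $v$. Since $\mathcal K$ contains a ball, $\operatorname{vol}(\mathcal K\setminus(\mathcal K+v))\ge c_\mu|v|$ for $|v|\le3$. By Steiner's formula, enlarging $\mathcal K$ by $t\le1$ adds volume at most $C_\mu t$. Consequently

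$$\mathbb P\big(\operatorname{dist}(\eta-v,\mathcal K)>t\big)\ge c_\mu|v|-C_\mu t. \tag{4}$$

Apply lemma 3 with $\varphi_i(y,v)=-\mathbf 1\{\operatorname{dist}(y-v,\mathcal K)>t_{i,\tau}\}$. Then $-c_i(v)$ is at least half the conditional probability of this event. Take a union bound over stages and scales, and at $\tau=0$ also over $n\le d$ and $\mathcal W(n)$.

Consider $v=\widehat W_kx_i+\tau b_ig'$ with $|g'|\le\nu$. Since $\widehat W_k$ fits, $\varphi_i(y_i,v)=0$. Thus the $\varphi$ terms of $X_k(\widehat W_k)$ total at least $-1$.

Also $|v-\bar y_i-z_i|\le t_{i,\tau}$, where $z_i=(\widehat W_k-W^\circ)x_i$. For $\kappa$ large, (4) gives $-c_i(v)\ge c_\mu|z_i|$ whenever $|z_i|\ge\kappa t_{i,\tau}$. Hence (2) holds with $\alpha=1$ and $n=\widehat n$. Lemmas 4 and 5 finish the proof. □

### C.2 Lower bounds

Both constructions use a fixed initial state and $\phi_h=0$ for $h\ge2$. Choose $M\ge2$ with $\mathbb P(|\eta|>M/2)\le1/8$. Given a unit vector $u$, the only nonzero reward is

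$$r_2(s,a)=\tfrac12+\tfrac12\sin(\langle s,u\rangle/M).$$

For $|t|\le1$,

$$\frac d{dt}\mathbb E\,r_2(tu+\eta)\ge\frac1{2M}\Big(\frac78\cos1-\frac18\Big)\ge\frac1{6M}. \tag{5}$$

**Lower bound in theorem 4.** Fix $0<|v|\le1$, and put $u=v/|v|$ and $\rho=\rho(v)$. The actions are $1,\dots,d$, and their features are the standard basis vectors $\mathbf e_j$. Model $j$ has $W_1^\star=v\mathbf e_j^\top$, and model $0$ has $W_1^\star=0$.

Let $k=\min\{K,\lceil d/(128\rho^2)\rceil\}$, and let $N_j$ count the plays of $j$ in the first $k$ episodes. Some $j$ has $\mathbb E_0N_j\le k/d$. For this $j$, the event $E=\{N_j<4k/d\}$ has $\mathbb P_0(E)\ge3/4$.

Draw the observations of each action in advance. The event $E$ involves only the first $m=\lceil4k/d\rceil-1$ observations of action $j$. The integer $m$ is at most $1/(32\rho^2)+1/2$, so $m\rho^2\le1/16$. The two laws of these observations are within total variation $\sqrt m\rho\le1/4$. Hence $\mathbb P_j(E)\ge1/2$.

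On $E$, at least $k/2$ plays are suboptimal. By (5),

$$R_K^*\ge\frac{k|v|}{24M}\ge c_\mu\frac{d|v|}{\rho(v)^2+d/K}.$$

Take the supremum over $v$. Since $\rho$ is bounded below on $1\le|v|\le2$, restricting to $|v|\le1$ loses only a factor $C_\mu$. □

**Lower bound in theorem 5.** Put $n=d_0$, $m=\lfloor d/n\rfloor$ and $q=n/m$. Split $nm$ coordinates into $n$ blocks of size $m$. Let $\Theta$ consist of the vectors with one entry $\pm1$ in each block and zeros elsewhere.

The actions are $x\in\Theta$, with features $x/\sqrt n$. Draw $\theta$ uniformly from $\Theta$, fix any unit vector $u$, and set $W_1^\star=\sqrt n\,\epsilon u\theta^\top$, where

$$\epsilon^\alpha=\frac{c_0n}{K\log K\,\min\{q,q^{\alpha/2}\}}$$

and $c_0\le1$ is small, depending only on $\mu$. As $K\ge d^2$, we have $n\epsilon\le1$, so assumption 1 holds.

Let $x_k$ be the action of episode $k$ and $\bar x=K^{-1}\sum_kx_k$. We show that

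$$\mathbb E\langle\theta,\bar x\rangle\le3n/4. \tag{6}$$

By (5), the regret is then at least $Kn\epsilon/(24M)$, which gives the stated bound.

*Step 1: an auxiliary predictor.* This process is hidden from the algorithm. Put $b=160/m$, $\omega=1/(160K)$, $\sigma^2=b/(K\omega^2)$ and $\vartheta_1=0$. Call coordinate $j$ *open* at time $k$ if $|\vartheta_{k,j}|\ge b$. Let $\tilde x_k$ be $x_k$ with its open coordinates set to zero. With independent standard Gaussians $\zeta_k$, define

$$e_k=\langle\theta-\vartheta_k,\tilde x_k\rangle,\qquad o_k=e_k+\sigma\zeta_k,\qquad \vartheta_{k+1}=\vartheta_k+\omega o_k\tilde x_k.$$

Open coordinates are never updated again, and $|e_k|\le n(1+b)$. Using $K\ge d^2$,

$$\mathbb E\|\vartheta_{K+1}\|_\infty\le b+\omega n(1+b)+\sqrt{2b\log(2K)/K}\le2b.$$

Since $\omega n\le1$, the conditional mean increment of $|\vartheta_k-\theta|^2$ is at most $-\omega e_k^2+\omega^2\sigma^2n$. Summing over $k$,

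$$\mathbb E|\vartheta_{K+1}|^2+\omega\,\mathbb E\sum_ke_k^2\le2\,\mathbb E\langle\vartheta_{K+1},\theta\rangle+bn\le5bn.$$

Let $O$ be the final number of open coordinates. It follows that

$$\mathbb EO\le\frac{nm}{32},\qquad \mathbb E\sum_ke_k^2\le CKq,\qquad \mathbb E\sum_k\frac{e_k^2}{2\sigma^2}\le\frac n{64}. \tag{7}$$

*Step 2: a reference law.* Let $j_k=\langle\theta,x_k\rangle$, and let $\hat\jmath_k$ be the integer in $[-n,n]$ nearest to $j_k-e_k$. Then $|j_k-\hat\jmath_k|\le2|e_k|$. Moreover, $\hat\jmath_k$ uses $\theta$ only through its open coordinates.

Let $\mathbb P$ be the law described so far. Define $\mathbb Q$ with the same prior, algorithm and updates, but with two changes. First, $o_k\sim N(0,\sigma^2)$. Second, the observed state is drawn independently from

$$(1-K^{-4})\,\mu(\cdot-\epsilon\hat\jmath_ku)+\frac{K^{-4}}{2n+1}\sum_{|j|\le n}\mu(\cdot-\epsilon ju).$$

The true density $\mu(\cdot-\epsilon j_ku)$ is at most $K^5$ times this one. For densities $f\le\Lambda f'$, one has $\mathrm{KL}(f\|f')\le(2+\log\Lambda)\|\sqrt f-\sqrt{f'}\|_2^2$ [Birgé and Massart, 1998]. The chain rule, convexity and (7) give

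$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac n{64}+(2+5\log K)\Big(C_\mu\epsilon^\alpha\,\mathbb E\sum_k|j_k-\hat\jmath_k|^\alpha+2K^{-3}\Big).$$

The expected sum is at most $CKq$, because $|j|^\alpha\le j^2$ for integers. It is also at most $CKq^{\alpha/2}$, by Jensen's inequality. So $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n/32$ when $c_0$ is small.

*Step 3: little is learned under $\mathbb Q$.* Order the coordinates of each block by opening time, breaking ties by index. Call a block *found* if its nonzero coordinate is opened, and *early* if that coordinate also has rank at most $m/8$. Let $Y$ count the early blocks. At most $8O/m$ other blocks are found. If $U$ is the contribution of the unfound blocks to $\langle\theta,\bar x\rangle$, then

$$\langle\theta,\bar x\rangle\le Y+U+8O/m.$$

Under $\mathbb Q$, the process reads $\theta$ only at open coordinates. We may therefore generate $\theta$ lazily, drawing in advance an independent uniform rank in $\{1,\dots,m\}$ for each block's nonzero coordinate. So $Y$ is dominated by a $\mathrm{Bin}(n,1/8)$ variable. Given the trajectory and the support, the signs in the unfound blocks are independent and uniform.

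Hoeffding's lemma gives

$$\log\mathbb E_{\mathbb Q}e^{(Y+U)/8}\le\frac n{64}+\frac n{512}+\frac n{128}\le\frac n{32}.$$

By Donsker–Varadhan, $\mathbb E_{\mathbb P}(Y+U)\le n/2$. By (7), $8\,\mathbb EO/m\le n/4$. This proves (6). □

### C.3 Noise classes

**Proof of proposition 6.**

*Part 1.* The function $\rho$ is bounded below on $1\le|v|\le2$. By subadditivity, $\rho(v)\ge c_\mu|v|$ for $|v|\le2$. Now use $\rho^2+1/N\ge2\rho/\sqrt N$.

For the second claim, integrate $\langle y-\mathbb E\eta-v/2,\,v/|v|\rangle$ against $\mu(y-v)-\mu(y)$. Cauchy–Schwarz gives $|v|\le\rho(v)(2\sigma+|v|)$. So either $\rho(v)\ge1/2$ or $|v|\le4\sigma\rho(v)$, and the bound follows.

*Part 2.* If $\partial_u\sqrt\mu\in L^2$, then $\rho(tu)\le C_\mu t$. Taking $t=N^{-1/2}$ gives $\Gamma(N)\ge c_\mu\sqrt N$.

Conversely, suppose $\Gamma(N_j)\ge a\sqrt{N_j}$ for some $a>0$ and $N_j\to\infty$. The maximizers $v_j$ satisfy $\rho(v_j)\le|v_j|/(2a)$ and $\rho(v_j)\to0$, so $v_j\to0$. Along a subsequence, $v_j/|v_j|\to u$. The corresponding difference quotients of $\sqrt\mu$ are bounded in $L^2$ and converge as distributions to $-\partial_u\sqrt\mu$. Thus $\partial_u\sqrt\mu\in L^2$.

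*Part 3.* For a nonnegative $F\in BV(\mathbb R)$, put

$$E_t(F)=t^{-1}\int\big(\sqrt{F(y)}-\sqrt{F(y-t)}\big)^2dy\le|DF|(\mathbb R).$$

If $F$ jumps at $y_0$, integrating over $(y_0,y_0+t)$ gives $\liminf_{t\downarrow0}E_t(F)>0$.

If $F$ has no jump, it is uniformly continuous. For $a>0$, the identity $\sqrt F=\sqrt{F\wedge a}+\sqrt{F\vee a}-\sqrt a$ gives

$$E_t(F)\le2|D(F\wedge a)|(\mathbb R)+\frac{\|F-F(\cdot-t)\|_\infty}{2a}\,|DF|(\mathbb R).$$

Let $t\downarrow0$ and then $a\downarrow0$. The first term tends to zero by the coarea formula, so $E_t(F)\to0$.

Now fix a unit vector $u$. We use the slicing theorems for BV functions [Ambrosio et al., 2000, theorems 3.103 and 3.108]. The restrictions of $\mu$ to almost all lines parallel to $u$ are BV, and their variations integrate to at most $\chi$. They have jumps on a set of lines of positive measure exactly when $\mu$ jumps in direction $u$.

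If $\mu$ does not jump in direction $u$, dominated convergence gives $\rho(tu)^2/t\to0$. Then $\Gamma$ is unbounded, because $\sup_N\Gamma(N)\ge t/\rho(tu)^2$ for $0<t\le2$.

If $\mu$ jumps in every direction, Fatou's lemma gives $\liminf_{t\downarrow0}\rho(tu)^2/t>0$ for each $u$. This bound is uniform in $u$, by compactness of the sphere and the estimate $|\rho(tu)-\rho(tu')|\le\sqrt{\chi t|u-u'|}$. Together with $\rho(v)^2\le\chi|v|$, it shows that $\mu$ has order 1. Order 1 in turn implies that $\Gamma$ is bounded. □
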